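# Slightly Patient, Finitely Smooth: Limits of Differentiability in Models with Learning Traps

Claude

*Autonomous unpublished manuscript*

**Abstract**

Loertscher and McLennan (2020) show that, for each finite $r$, the solution of a smooth dynamic program with a nondegenerate myopic optimum is $C^r$ on an interval of discount factors around zero. They suspect that in their class of Bayesian learning examples one interval works for every $r$. We show that this is false in every example of the class in which the parameter matters. For all sufficiently small positive discount factors, neither the value function nor the optimal policy is $C^\infty$ on the closed simplex of beliefs. The interval for $C^r$ shrinks exponentially in $r$, and with two parameters we find the exact asymptotics of its positive endpoint. In the symmetric examples with an even number of parameters, smoothness fails at the learning trap itself. The optimal price of the monopolist of McLennan (1984) also fails to be $C^\infty$ for all small positive discount factors.

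Keywords: Bayesian learning, learning traps, dynamic programming, differentiability of the policy function.

JEL Classification Numbers: C61, D83.

## 1 Introduction

This paper asks how much smoothness survives when a myopic decision maker begins to care about the future. Loertscher and McLennan (2020), henceforth LM, give conditions under which any finite number $r$ of derivatives survives for discount factors $\delta$ below some $\varepsilon_r>0$. They use this to show that a forward looking Bayesian can fall into a *learning trap*: her beliefs may converge to a point where her optimal action reveals nothing.

Their examples have quadratic success probabilities and an analytic myopic policy. After their Lemma 6.1 they note that their theorem allows $\varepsilon_r\to0$, but they suspect that in these examples the optimal policy is $C^\infty$ for all $\delta$ near zero. We show that it is $C^\infty$ for no small positive $\delta$, and we measure the failure.

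### 1.1 The Results

LM's class contains models with any finite number of parameters. Leave aside the models in which the parameter has no effect. In all the others, the value function and the policy are finitely smooth on the closed simplex for every small $\delta>0$, and $\log(1/\varepsilon_r)$ has exact order $r$ (Theorem 2).

The singularity we find in general is at a vertex. In the symmetric examples with an even number of parameters there is also one at the trap. With two parameters the smoothness of the solution is governed by one number $\kappa\in(0,2/3)$, which measures the speed of learning, and

$$\varepsilon_r\sim\frac4{2-\kappa}\Big(\frac{2-\kappa}{2+3\kappa}\Big)^r\qquad(r\to\infty).$$

If smoothness is required only at interior beliefs and $\kappa\le1/2$, the threshold is instead asymptotic to $2(1+\kappa)^{-r}$ (Theorem 3).

The same failure occurs for McLennan's (1984) monopolist, who faces one of two crossing linear demand curves. For all small $\delta>0$ her price is not $C^\infty$ at one endpoint of the belief interval. Outside a countable set of demand levels, the same is true at the belief where she charges the uninformative price (Theorem 4).

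### 1.2 The Method

Consider a belief at which learning stops. Suppose that one outcome, with probability $p^*$, multiplies small deviations from this belief by $m>1$. A run of $t$ such outcomes has discounted probability $(\delta p^*)^t$, and it multiplies an $r$th derivative by $m^{rt}$. This suggests that smoothness ends when $\delta p^*m^r=1$, even at a trap that attracts beliefs on average.

The count is not a proof, because the large terms may cancel. In a linear quadratic problem the same count applies, and the value function is a polynomial. Our task is to exclude cancellation in a given model, for every small $\delta$, without a formula for the solution.

We solve the Bellman equation for tomorrow's value in terms of today's. The reversed equation shows that a value function with too many derivatives is analytic, and then that it is analytic on a complex disc whose radius does not depend on $\delta$. On the other hand, the coefficients of its expansion in powers of $\delta$ are rational functions of the belief. In our examples their poles enter every such disc, which gives a contradiction.

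### 1.3 Related Literature

Incomplete learning by an optimizing agent goes back to Rothschild (1974) and McLennan (1984). Recently Kaji et al. (2026) established it in a Gaussian regression model by approximating the optimal policy with a smooth map, which avoids deciding how smooth the policy is.

The closest negative results concern deterministic concave programs. Santos (1991) proves that the policy is differentiable, and Araujo (1991) shows that it need not be twice differentiable. Santos (1993) gives cubic return functions for which high order differentiability fails, and finds that this failure is not robust to perturbation of the model. Here the model is given in advance, and smoothness fails on a whole interval $(0,\bar\delta)$.

For a fixed policy, Wang et al. (2023) and Harder and Peitz (2024) relate Hölder exponents below one to discounting and expansion. Ren and Shen (2021) show that a Weierstrass-type series with a nonconstant analytic periodic generator is analytic for only finitely many values of the contraction rate. These are results about linear equations, whereas our law of motion depends on the derivative of the unknown function.

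Several of our tools are borrowed. Proposition 2.1 is a quantitative form of LM's theorem for concave rewards, proved in the manner of the $C^r$ section theorem of Hirsch et al. (1977). That enough derivatives at a fixed point force analyticity is a familiar principle of invariant manifold theory (see Cabré et al. (2003)). That complex singularities detect effects invisible to perturbation series is familiar from the splitting of separatrices (Gelfreich and Lazutkin (2001)). The main new step is the uniform radius of analyticity in Lemma A3.

### 1.4 Organization of the Remainder

Section 2 bounds $\varepsilon_r$ from below and expands the value function in powers of $\delta$. Section 3 states a criterion for loss of smoothness, Theorem 1, which is proved in Appendix A. Sections 4 and 5 apply it, and Section 6 concludes.

## 2 Smooth Dynamic Programs

### 2.1 Notation and Conventions

The state space $X$ is closed and convex, the action space $A$ is compact and convex, and each has nonempty interior in a Euclidean space. On such sets $C^r$ means that the derivatives up to order $r$ extend continuously from the interior.

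Action $a$ in state $x$ yields the reward $u(x,a)$. For each $y$ in a finite set, it leads with probability $p_y(x,a)$ to the state $\beta_y(x,a)\in X$. We call this a *smooth program* if:

- $u$, $p_y$ and $\beta_y$ are $C^\infty$, each of their derivatives of positive order is bounded, and $u$ is bounded;
- $\partial_{aa}u$ is uniformly negative definite;
- the maximizer $\pi_0(x)$ of $u(x,\cdot)$ is bounded away from the boundary of $A$.

For $\delta\in[0,1)$ let

$$\Phi_W(x,a)=u(x,a)+\delta\sum_yp_y(x,a)W(\beta_y(x,a)),\qquad T_\delta W(x)=\max_a\Phi_W(x,a).$$

The value function $V_\delta$ is the bounded fixed point of $T_\delta$, and $\pi_\delta$ is an optimal policy. The myopic transitions and their probabilities are

$$f_y(x)=\beta_y(x,\pi_0(x)),\qquad \bar p_y(x)=p_y(x,\pi_0(x)).$$

Let $\varepsilon_r$ be the supremum of those $\varepsilon\le1$ such that, for all $\delta\in[0,\varepsilon)$, $V_\delta$ is $C^r$ on $X$ and $\pi_\delta$ is unique and $C^{r-1}$ on $X$. Define $\varepsilon_r^\circ$ in the same way with the interior of $X$ in place of $X$.

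### 2.2 A Lower Bound

**Proposition 2.1.** *For a smooth program there are $C,\delta_0>0$ such that, for $0\le\delta<\delta_0$:*

*(a) $\|V_\delta\|_{C^3}\le C$, the function $\Phi_{V_\delta}(x,\cdot)$ is strictly concave with an interior maximizer, and*
$$\|V_\delta-V_0\|_{C^2}+\|\pi_\delta-\pi_0\|_{C^1}\le C\delta;$$

*(b) $V_\delta$ is $C^r$ and $\pi_\delta$ is $C^{r-1}$ whenever $r\ge3$ and*
$$\Lambda_r:=\delta\sup_x\sum_y(\bar p_y(x)+C\delta)(\|Df_y(x)\|+C\delta)^r<1.$$

*Proof.* Let $W$ be $C^\infty$ with bounded derivatives and $\|W-V_0\|_{C^2}\le1$. Then $\Phi_W-u$ is $O(\delta)$ in $C^2$. For small $\delta$, therefore, $\Phi_W(x,\cdot)$ is uniformly concave and has an interior maximizer $\pi(x)=\pi_0(x)+O(\delta)$. Writing $\bar h=(h,D\pi\,h)$, we have

$$D\pi=-(\partial_{aa}\Phi_W)^{-1}\partial_{xa}\Phi_W,\qquad D^j(T_\delta W)[h^j]=D^j\Phi_W[\bar h^j]\quad(j=1,2,3).\tag{2.1}$$

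Higher derivatives of $\pi$ drop out because $\partial_a\Phi_W$ vanishes identically on the graph of $\pi$. Hence $\|T_\delta W-V_0\|_{C^2}+\|\pi-\pi_0\|_{C^1}=O(\delta)$. These estimates thus apply to all the iterates $W_n=T_\delta^nV_0$.

Put $g_y=\beta_y(\cdot,\pi(\cdot))$. Starting from $j=3$, differentiate repeatedly and substitute for $D\pi$ from (2.1). For $j\ge3$ this gives

$$D^j(T_\delta W)[h^j]=\delta\sum_yp_y(x,\pi(x))\,D^jW(g_y(x))[(Dg_y\,h)^j]+Z_j[h^j].$$

Here $Z_j$ is a polynomial in $\delta$, $(\partial_{aa}\Phi_W)^{-1}$, the $p_y$, derivatives of the primitives, and derivatives of $W$ of order less than $j$.

Since $\Lambda_j$ is convex in $j$ and $\Lambda_0<1$, the inequality $\Lambda_r<1$ implies $\Lambda_j<1$ for all $j\le r$. If the $W_n$ are bounded in $C^{j-1}$, then $\|D^jW_{n+1}\|\le\Lambda_j\|D^jW_n\|+C_j$. By induction they are bounded in $C^r$.

Now $Z_r$ and the coefficients of $D^rW$ are bounded and Lipschitz, uniformly in $n$. If $L$ is a common Lipschitz constant of the $g_y$, the Hölder seminorms satisfy

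$$[D^rW_{n+1}]_\gamma\le\Lambda_rL^\gamma[D^rW_n]_\gamma+C'.$$

They are therefore bounded when $\gamma>0$ is small. By the Arzelà–Ascoli theorem $W_n\to V_\delta$ locally in $C^r$, and the implicit function theorem shows that $\pi_\delta$ is $C^{r-1}$. This proves (b). For small $\delta$ we have $\Lambda_3\le1/2$, so the $C^3$ bound is uniform in $\delta$, and (a) follows. □

**Corollary 2.1.** *(a) For a smooth program there is $c>0$ such that $\varepsilon_r\ge c^r$ for all large $r$.*

*(b) Suppose in addition that $m=\sup_{x,y}\|Df_y(x)\|>1$, and let $p^*>0$. Suppose that for each $\eta>0$ there is $m'\in(0,m)$ such that, at every $x$, the outcomes with $\|Df_y(x)\|>m'$ have total myopic probability at most $p^*+\eta$. Then $\liminf_r\varepsilon_rp^*m^r\ge1$.*

*Proof.* Part (a) holds because $\Lambda_r\le2\delta L^r$ for some $L$ and all small $\delta$. For (b), fix $\theta<1$ and let $\delta\le\theta/(p^*m^r)$. Then $r\delta\to0$ as $r\to\infty$, so

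$$\Lambda_r\le\delta(p^*+\eta+O(\delta))(m+C\delta)^r+2\delta(m'+C\delta)^r\le\theta(1+\eta/p^*)+o(1).$$

For small $\eta$ and large $r$ this is less than one. □

### 2.3 Expansion in the Discount Factor

**Lemma 2.1.** *Consider a smooth program in which $X$ is a compact interval. There are $C^\infty$ functions $v_0=V_0,v_1,\dots$ such that $U_N=\sum_{j\le N}\delta^jv_j$ satisfies*

$$\sup_X|V_\delta''-U_N''|=O(\delta^{(N+1)/3}).\tag{2.2}$$

*They obey*

$$v_{N+1}=\sum_y\bar p_y\cdot(v_N\circ f_y)+E_N.\tag{2.3}$$

*Here $E_0=0$, and $E_N(x)$ is a polynomial in $(\partial_{aa}u)^{-1}$, the primitives and their derivatives, all evaluated at $(x,\pi_0(x))$, and in $v_0,\dots,v_{N-1}$ and their derivatives, evaluated at the points $f_y(x)$.*

*Proof.* Put $U_{-1}=0$. Given $v_0,\dots,v_N$, the function $T_\delta U_N(x)$ is $C^\infty$ in $(x,\delta)$ near $\delta=0$. Let $v_{N+1}$ be its Taylor coefficient of order $N+1$ in $\delta$. The envelope theorem gives

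$$T_\delta U_N-T_\delta U_{N-1}=\delta^{N+1}\sum_y\bar p_y\cdot(v_N\circ f_y)+O(\delta^{N+2}).$$

This proves (2.3), with $E_N$ the coefficient of $\delta^{N+1}$ in $T_\delta U_{N-1}$. Implicit differentiation of the first order condition shows that $E_N$ has the stated form.

The same display shows by induction that $T_\delta U_N=U_{N+1}+O(\delta^{N+2})$. Since $T_\delta$ is a contraction, $V_\delta-U_N=O(\delta^{N+1})$ uniformly. Now (2.2) follows from Proposition 2.1(a) and the interpolation inequality $\|h''\|_{C^0}\le C\|h\|_{C^0}^{1/3}\|h\|_{C^3}^{2/3}$. □

## 3 The Learning Model

There are two parameters $\theta\in\{1,2\}$ and two outcomes, success $\mathbf S$ and failure $\mathbf F$. Action $a$ yields the expected reward $u_\theta(a)$ and succeeds with probability $s_\theta(a)\in(0,1)$. The state $x$ is an affine coordinate on the interval of beliefs. The functions $u$ and $p_y$ are expectations under the belief, and $\beta_y$ is given by Bayes' rule, so that $\sum_yp_y\beta_y=x$.

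We call the model *quadratic* if the $u_\theta$ are strictly concave quadratic polynomials, the $s_\theta$ are polynomials, and $\pi_0$ takes values in the interior of $A$. It is then a smooth program. The functions $\pi_0$, $f_y$, $\bar p_y$ and, by (2.3), all the $v_N$ are rational, so they can be evaluated at complex $x$.

Call $x\in\mathbb C$ *regular* if $\partial_{aa}u(x,\cdot)$ is invertible and $\bar p_{\mathbf S}(x)\bar p_{\mathbf F}(x)\ne0$. At a regular point $v_0$, $f_y$ and $\bar p_y$ are holomorphic. So is $E_N$, provided that $v_0,\dots,v_{N-1}$ are holomorphic at both points $f_y(x)$.

A *rest point* is an endpoint $x^*$ of $X$, or an interior point at which $\pi_0(x^*)$ is uninformative, meaning that $s_1$ and $s_2$ agree at that action. A rest point is *expanding* if the outcomes can be labelled $+$ and $-$ so that

$$m:=f_+'(x^*)>\max\{1,|f_-'(x^*)|\}$$

and the likelihood ratio of $+$ has a nonzero gradient in $a$ at $\pi_0(x^*)$. At an interior rest point the last condition follows from $m\neq1$. Put $p^*=\bar p_+(x^*)$.

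**Theorem 1.** *Let $x^*$ be an expanding rest point of a quadratic model, and suppose that every complex neighborhood of $x^*$ contains a pole of some $v_N$. For each $\eta>0$ there is $\delta_\eta>0$ with the following property. If $0<\delta<\delta_\eta$ and*

$$\delta p^*m^r\ge1+\eta,$$

*then neither $V_\delta$ nor $\pi_\delta$ is $C^r$ on any neighborhood of $x^*$ in $X$. If $x^*$ is interior, $\pi_\delta$ is not even $C^{r-1}$ on any such neighborhood.*

The proof is in Appendix A. The next lemma produces poles by pulling one back along a line.

**Lemma 3.1.** *Let $x=x^*+\zeta t$, $t\in\mathbb R$, parametrize a line in $\mathbb C$ through a rest point. Suppose that $f_\pm$ map its regular points into it, and use $t$ as the coordinate. Suppose that $\underline t\le0<t_1$ and:*

*(i) all points of $[\underline t,t_1)$ are regular, $v_0$ has no pole in $[\underline t,t_1]$, and $v_1$ has exactly one pole there, at $t_1$;*

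*(ii) $f_\pm$ map $[\underline t,0]$ into itself, and $f_+(t)-t$ is strictly increasing on $[0,t_1)$;*

*(iii) $\underline t\le f_-(t)<t$ whenever $0<t<t_1$ and $f_+(t)\le t_1$.*

*Then poles of the $v_N$ accumulate at $x^*$.*

*Proof.* Since $f_+(0)=0$, by (ii) the equations $f_+(t_{N+1})=t_N$ define a sequence that decreases strictly to $0$. We claim that $v_N$ has exactly one pole in $[\underline t,t_N]$, at $t_N$. For $N=1$ this is (i).

Assume the claim up to $N$, and let $t\in[\underline t,t_{N+1}]$. Both $f_\pm(t)$ lie in $[\underline t,t_N]$, where $v_0,\dots,v_{N-1}$ have no poles, and $f_-(t)<t_N$. So the only term of (2.3) that can be singular at $t$ is $\bar p_+\cdot(v_N\circ f_+)$. As $\bar p_+(t)\ne0$, this term has a pole exactly when $t=t_{N+1}$. □

## 4 A Class of Examples

In LM's examples there are $n\ge2$ parameters. Both the belief space $\Omega$ and the action space are the unit simplex in $\mathbb R^n$. Success pays one, failure pays zero, and

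$$s_i(a)=\tfrac12+\alpha\Big(\frac1{n^2}-\sum_j\ell_{ij}a_j^2\Big).$$

The matrix $\ell$ is bistochastic with positive entries, and $\alpha>0$ is any number for which $0<s_i<1$ on the simplex. The myopic action has coordinates proportional to $1/\sum_i\omega_i\ell_{ij}$, so this is a smooth program. If every $\ell_{ij}=1/n$, the parameter has no effect.

### 4.1 The Whole Class

**Theorem 2.** *Suppose that some $\ell_{ij}\ne1/n$. There is $\bar\delta>0$ such that, for every $\delta\in(0,\bar\delta)$, neither $V_\delta$ nor $\pi_\delta$ is $C^\infty$ on $\Omega$. There are also $0<c_1<c_2<1$ such that $c_1^r\le\varepsilon_r\le c_2^r$ for all large $r$.*

*Proof.* The lower bound is Corollary 2.1(a). Each edge of $\Omega$ is invariant under updating, so on it the solution is that of a quadratic model with two parameters. It suffices to verify the hypotheses of Theorem 1 at an endpoint of one edge.

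*Step 1: choice of the edge.* Let $\hat a_i$ maximize $s_i$, and let $I$ be the set of indices of the nonconstant rows of $\ell$. For $i\in I$ the action $\hat a_i$ is not the barycenter, so $s_i(\hat a_i)>1/2$. The rows in $I$ average to the constant row, so the average of $s_i(a)$ over $I$ is at most $1/2$ for every $a$.

Choose $j\in I$ with the smallest $s_j(\hat a_j)$, and then $i\in I$ with $s_i(\hat a_j)\le1/2$. Then $\hat a_i\ne\hat a_j$, and

$$s_i(\hat a_j)<s_j(\hat a_j),\qquad s_j(\hat a_i)<s_j(\hat a_j)\le s_i(\hat a_i).$$

Thus each of the two parameters is strictly more successful than the other at its own optimal action. We use the edge joining them.

*Step 2: normal form.* Choose affine coordinates for the action that diagonalize both Hessians. Fix each coordinate in which $\hat a_i$ and $\hat a_j$ agree at the common value, and discard it. For small $\delta$ this does not change the solution on the edge. Indeed, $\Phi_W$ depends on $a$ only through $s_i$ and $s_j$, so the discarded first order conditions hold automatically, and $\Phi_W$ is strictly concave.

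Label the two parameters $1$ and $2$ so that, in some remaining coordinate, $s_2$ is at least as curved as $s_1$. After translating and rescaling the coordinates,

$$s_1=s-\sum_ka_k^2,\qquad s_1-s_2=b+\sum_k(2d_ka_k+\mu_ka_k^2),$$

where $s>1/2$, $b>0$, all $d_k\ne0$, all $\mu_k>-1$, and $\mu=\max_k\mu_k\ge0$.

Let $t$ be minus the probability of parameter $2$, so that $X=[-1,0]$. Writing $v$ for $v_0=\bar p_{\mathbf S}$, we have

$$v(t)=s+bt+\sum_k\frac{d_k^2t^2}{1-\mu_kt}.$$

At the myopic action $s_1-s_2=v'$, so Bayes' rule gives

$$f_{\mathbf F}=t+\frac{t(1+t)v'}{1-v},\qquad f_{\mathbf S}=t-\frac{t(1+t)v'}{v}.$$

Here $f_{\mathbf F}'(0)=1+b/(1-s)>1$ and $f_{\mathbf S}'(0)=1-b/s\in(0,1)$. At $a=0$ we have $\nabla s_1=0\ne\nabla s_2$. So $t=0$ is an expanding rest point with $+=\mathbf F$.

*Step 3: the poles.* Let $t_0=1/\mu\in(0,\infty]$. On $[0,t_0)$ the function $v$ is increasing and convex, and it tends to infinity. Until $v$ reaches $1$, the function $f_{\mathbf F}(t)-t$ increases strictly from $0$ to infinity. Let $t_1>0$ be the first point at which $f_{\mathbf F}$ reaches $t_0$. (If $t_0=\infty$, this is where $v=1$.) Then $t_1<t_0$, and all points of $[-1,t_1)$ are regular.

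We claim that $f_{\mathbf S}\ge-1$ on $[0,t_1]$. Since $1+f_{\mathbf S}=(1+t)(v-tv')/v$, the alternative is that $tv'>v$ at some $t\in(0,t_1)$. In that case $t_0>f_{\mathbf F}(t)>t/(1-v)$, so $1-\mu_kt>v$ for every $k$. It follows that

$$tv'-v=-s+\sum_k\frac{d_k^2t^2}{(1-\mu_kt)^2}<-s+\frac{v-s}{v}<1-2s<0,$$

a contradiction.

Finally,

$$v_1=v\cdot(v\circ f_{\mathbf S})+(1-v)\cdot(v\circ f_{\mathbf F}).$$

The first term has no pole in $[-1,t_1]$, and the second has none in $[-1,t_1)$. If $t_0<\infty$, the second has a pole at $t_1$, because $v$ has one at $t_0$ and $v(t_1)<1$. If $t_0=\infty$, then some $\mu_k=0$ and $v$ grows quadratically. The second term is then of order $1/(1-v)$ near $t_1$, so again it has a pole. Lemma 3.1 applies with $\underline t=-1$. □

### 4.2 The Symmetric Examples

LM's concrete learning traps use matrices with equal diagonal entries and equal off-diagonal entries. Write such a matrix as $\ell_{ij}=c\,\mathbf 1_{\{i=j\}}+(1-c)/n$, and put

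$$\kappa=4\alpha c^2/n^2.$$

When $n=2$ every example has this form. To first order, the myopic dynamics multiply deviations from the barycenter by $1\pm\kappa$ with equal probabilities. We will see that $\kappa<2/3$. For $c\neq0$ the expected logarithm of the multiplier is therefore negative, which is LM's condition for a trap.

**Theorem 3.** *Let $\ell$ have this form, with $c\ne0$ and $n$ even.*

*(a) For each $\eta>0$ and all sufficiently small $\delta>0$, if $\delta(1+\kappa)^r\ge2+\eta$, then $V_\delta$ is not $C^r$, and $\pi_\delta$ is not $C^{r-1}$, on any neighborhood of the barycenter.*

*(b) If $n=2$, then $\varepsilon_r\sim\dfrac4{2-\kappa}\Big(\dfrac{2-\kappa}{2+3\kappa}\Big)^r$.*

*(c) If $n=2$ and $\kappa\le1/2$, then $\varepsilon_r^\circ\sim2(1+\kappa)^{-r}$.*

*Proof.* Let $e\in\{\pm1\}^n$ have sum zero, and consider the beliefs $\omega_i=(1+xe_i)/n$ for $x\in[-1,1]$. The problem is invariant under simultaneous permutations of the parameters and the coordinates of the action. For small $\delta$ the optimal action is unique, so at these beliefs it has the form $a_j=(1-c\,a\,e_j)/n$ with $|a|\le1/|c|$. Such an action succeeds with probability

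$$\tfrac12\big(1+\kappa(e_ia-a^2/2)\big),$$

and the posterior remains on the segment. Positivity at $a=-e_i$ shows that $\kappa<2/3$.

On the segment we thus have a quadratic model with two parameters and $\pi_0(x)=x$. With $k=\kappa$ for $\mathbf S$ and $k=-\kappa$ for $\mathbf F$,

$$\bar p_y=\tfrac12\Big(1+\frac{kx^2}2\Big),\qquad f_y=x+\frac{kx(1-x^2)}{1+kx^2/2},$$

$$v_0=\frac12+\frac{\kappa x^2}4,\qquad v_1=v_0+\frac{\kappa^3x^2(1-x^2)^2}{4-\kappa^2x^4}.$$

(a) The point $x=0$ is an expanding rest point with $+=\mathbf S$, $m=1+\kappa$ and $p^*=1/2$. We apply Lemma 3.1 on the imaginary axis $x=it$, with $\underline t=0$ and $t_1=\sqrt{2/\kappa}$. In the coordinate $t$, with $w=\kappa t^2/2$,

$$f_{\mathbf S}(t)=t\,\frac{1+\kappa+w}{1-w},\qquad f_{\mathbf F}(t)=t\,\frac{1-\kappa-w}{1+w}.$$

Conditions (i) and (ii) hold, and $f_{\mathbf F}(t)<t$ on $(0,t_1)$. If $f_{\mathbf F}(t)<0$ there, then $w>1-\kappa>1/3$, so $t>t_1/\sqrt3$ and $f_{\mathbf S}(t)>2t/\kappa>t_1$. Thus (iii) holds, and Theorem 1 gives (a).

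(b) By the proof of Theorem 2, Theorem 1 applies at an endpoint, where

$$p^*=\frac{2-\kappa}4,\qquad m=\frac{2+3\kappa}{2-\kappa}.$$

Taking $\delta=(1+\eta)/(p^*m^r)$ shows that $\limsup\varepsilon_rp^*m^r\le1$. For the lower bound put $z=x^2$. Then

$$f_y'=1+k-k(1+k/2)\,\frac{z(3+kz/2)}{(1+kz/2)^2}.$$

The last fraction is strictly increasing on $[0,1]$, since its derivative is $(3-kz/2)/(1+kz/2)^3$. So $f_y'$ moves strictly monotonically from $1+k$ to $(2-3k)/(2+k)>0$. The largest value of $|f_y'|$ is therefore $m$, attained only for $y=\mathbf F$ and $x=\pm1$. Corollary 2.1(b) completes the proof.

(c) The upper bound follows from (a). For the lower bound, use the coordinate $\operatorname{artanh}x\in\mathbb R$ on the interior. Updating now adds half the log likelihood ratio to the state, so this is again a smooth program. The myopic increment is $\operatorname{artanh}\big(kx/(1-kx^2/2)\big)$. Hence the derivative of the myopic transition is $1+k\psi$, where

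$$\psi=\frac{(1-z)(1+kz/2)}{(1-kz/2)^2-k^2z}.$$

The denominator exceeds the numerator by $z(1+k/2)(1-2k+kz/2)$, which is positive for $z\in(0,1]$ when $|k|\le1/2$. Thus $0\le\psi\le1$ on $[0,1]$, with $\psi=1$ only at $z=0$. The derivative is therefore positive and at most $1+\kappa$, and it is close to $1+\kappa$ only for $y=\mathbf S$ and $x$ close to $0$. Apply Corollary 2.1(b) with $p^*=1/2$. □

## 5 The Monopolist

A seller posts a price $a$, sells one unit with probability

$$s_\theta(a)=\sigma\big(1+B_\theta(1-a)\big),\qquad0<B_1<1<B_2,$$

and has the expected reward $u_\theta=a\,s_\theta(a)$. We have normalized the uninformative price to $1$, and $\sigma$ is the level of demand at that price. The full information prices $\hat a_\theta=(1+B_\theta)/(2B_\theta)$ lie on opposite sides of $1$. The set $A$ is a compact interval that contains both in its interior and on which $0<s_\theta<1$. This is a quadratic model.

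**Theorem 4.** *(a) For all sufficiently small $\delta>0$, neither $V_\delta$ nor $\pi_\delta$ is $C^\infty$ on any neighborhood of the belief that is certain of $\theta=2$.*

*(b) Fix $B_1$, $B_2$ and $A$. For all but countably many admissible $\sigma$, the same conclusion holds at the belief where the myopic price is $1$.*

*Proof.* (a) Divide $u_\theta$ by $\sigma B_\theta$, and replace the prior $\omega$ by $\tilde\omega_\theta\propto\omega_\theta B_\theta$. This divides the payoff of every strategy by $\sigma\sum_\theta\omega_\theta B_\theta$, so it does not affect the smoothness of the solution. The rewards become $2\hat a_\theta a-a^2$.

With $t=-\tilde\omega_1$ we have $\pi_0=\hat a_2-t(\hat a_1-\hat a_2)$ and $v_0=\pi_0^2$. Evaluated at $\pi_0(t)$, both $s_2$ and $d=s_2-s_1$ are positive, increasing and affine for $t\ge0$. Moreover

$$\bar p_{\mathbf S}=s_2+td,\qquad f_{\mathbf F}=t+\frac{t(1+t)d}{1-\bar p_{\mathbf S}},\qquad1+f_{\mathbf S}=\frac{(1+t)s_2}{\bar p_{\mathbf S}}.$$

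Thus $f'_{\mathbf F}(0)>1>f'_{\mathbf S}(0)>0$. The likelihood ratio of $\mathbf F$ is a nonconstant fractional linear function of $a$, so $t=0$ is expanding with $+=\mathbf F$.

Let $t_1>0$ solve $\bar p_{\mathbf S}=1$. On $(0,t_1]$ we have $-1<f_{\mathbf S}<t$. Since $v_0$ is quadratic, $v_1$ has a pole at $t_1$ and no other in $[-1,t_1]$. Lemma 3.1, with $\underline t=-1$, and Theorem 1 give (a).

(b) Return to the original rewards, and let the state $x$ be the expectation of $B_\theta$. Then $\pi_0=(1+x)/(2x)$, $\bar p_{\mathbf S}=\sigma(1+x)/2$, and $v_0=\sigma(1+x)^2/(4x)$. With $h(x)=(x-B_1)(B_2-x)(x-1)$,

$$f_{\mathbf S}=x+\frac{h(x)}{x(1+x)},\qquad f_{\mathbf F}=x-\frac{\sigma h(x)}{x(2-\sigma(1+x))}.$$

The points that are not regular are $0$, $-1$ and $2/\sigma-1$. We have $f_{\mathbf S}'(1)>1$. The condition $s_2(\hat a_2)<1$ says that $\sigma(B_2-1)<2(1-\sigma)$, so $f_{\mathbf F}'(1)\in(B_1,1)$. Thus $x=1$ is an expanding rest point.

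The map $f_{\mathbf S}$ does not depend on $\sigma$. With $\Sigma=B_1+B_2$ and $P=B_1B_2$, its numerator is $(2+\Sigma)x^2-(\Sigma+P)x+P$, whose discriminant is $(\Sigma-P)^2-8P$. Now $0<\Sigma-P<B_2$, and $s_2(\hat a_1)>0$ gives $\Sigma-P<3B_1$. So the discriminant is negative, and $f_{\mathbf S}$ has degree two and two nonreal zeros.

The iterates of $f_{\mathbf S}$ are not normal on any neighborhood of the repelling fixed point $1$. By Montel's theorem the union of the forward images of such a neighborhood omits at most two points. If it omitted $0$, it would also omit both zeros. Hence there are points $z$ arbitrarily close to $1$ with $f_{\mathbf S}^N(z)=0$ for some $N\ge1$. Since $f_{\mathbf S}$ preserves $\mathbb R\cup\{\infty\}$, the earlier iterates of $z$ are all nonreal.

Fix such a $z$ and $N$. For a word $w$ of outcomes, let $f_w(z)$ be the result of applying the corresponding maps in turn. Suppose that $|w|\le N$ and $w\ne\mathbf S^N$. Then $f_w(z)$ is a rational function of $\sigma$. At $\sigma=0$ the map $f_{\mathbf F}$ is the identity, so this function takes a finite nonreal value there. Consequently, for all but finitely many $\sigma$, all these points $f_w(z)$ are regular.

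For such a $\sigma$ we claim that, when $|w|+j\le N$, the function $v_j$ has a pole at $f_w(z)$ if and only if $w=\mathbf S^{N-j}$. This is true for $j=0$. In passing from $j$ to $j+1$ by (2.3), the term $E_j$ and the failure term are holomorphic at $f_w(z)$. The success term has a pole exactly when $w\mathbf S=\mathbf S^{N-j}$. This proves the claim, and in particular $v_N$ has a pole at $z$.

Taking a sequence of such $z$ that converges to $1$ excludes countably many $\sigma$. For the others Theorem 1 applies. □

## 6 Concluding Remarks

LM's theorem cannot be extended to $r=\infty$, even in the examples that motivate it, and the exponential bound of Corollary 2.1 cannot be improved in general. This leaves their conclusion about learning traps intact, since it needs only one derivative of the policy.

Our results concern small discount factors, and we have not computed the bound $\delta_\eta$ in Theorem 1. We have not shown that the singularity reaches the barycenter when $n$ is odd or $\ell$ lacks the symmetry of Section 4.2. We do not know whether the exceptional set in Theorem 4(b) is empty, or whether the solutions are $C^\infty$ anywhere between the rest points.

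## A Proof of Theorem 1

### A1 The Reversed Bellman Operator

Choose coordinates with $x^*=0$ and $\pi_0(0)=0$, and such that $X$ contains an interval to the right of $0$. Subtract the affine function $u(x,0)$ from the reward. Since beliefs form a martingale, this changes $V_\delta$ and the $v_N$ by affine functions and leaves the policy unchanged.

We have $\beta_\pm(0,0)=0$, $\sum p_y=1$ and $\sum p_y\beta_y=x$. Hence, for differentiable $W$, the gradient of $\sum p_yW(\beta_y)$ at $(0,0)$ is $(W'(0),0)$. For small $\delta$, strict concavity, the Bellman equation and the envelope theorem then give

$$\pi_\delta(0)=0,\qquad V_\delta(0)=V_\delta'(0)=0.$$

Write $g_\pm=\beta_\pm(\cdot,\pi_\delta(\cdot))$. Fix $\lambda<1$ with $\lambda m>\max\{1,|f_-'(0)|\}$.

Let $D_\rho=\{z\in\mathbb C:|z|<\rho\}$ and $I_\rho=X\cap D_\rho$, and let $J_\rho$ stand for either. On discs we consider holomorphic functions that are real on the real axis, and on intervals real $C^2$ functions. Such a function $W$ is *$\epsilon$-close* if $W(0)=W'(0)=0$ and $|W''-v_0''|\le\epsilon$. For a given $r$ put

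$$\|h\|_J=\sup_{x\in J\setminus\{0\}}|h(x)|/|x|^r.$$

**Lemma A1.** *There are $\tau,K>0$ such that, for $\delta,\epsilon,\rho\in(0,\tau]$, there is an operator $R=R_\delta$ taking $\epsilon$-close functions on $J_{\lambda\rho}$ to functions on $J_\rho$. It commutes with restriction to smaller radii and from discs to intervals, and:*

*(a) on discs, $RW$ is holomorphic, is real on the real axis, and satisfies $|(RW)''|\le1/\delta$;*

*(b) for all small $\delta$, $RV_\delta=V_\delta$ on $I_\tau$;*

*(c) for every $r$,*
$$\|RW_1-RW_2\|_{J_\rho}\le\Big(\frac{(1+K(\delta+\epsilon+\rho))^{r+1}}{\delta p^*m^r}+K\lambda^r\Big)\|W_1-W_2\|_{J_{\lambda\rho}}.$$

*Proof.* The derivative $\partial_x\beta_+(0,0)$ equals $1$ at an interior rest point and $m$ at an endpoint. So near the origin the equation $z=\beta_+(x,a)$ has a holomorphic solution $x=\xi(z,a)$. Define

$$G_W(z,a)=\frac{W(x)-u(x,a)-\delta p_-(x,a)W(\beta_-(x,a))}{p_+(x,a)},\qquad x=\xi(z,a).$$

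Let $G^0$ be this function for $W=v_0$ and $\delta=0$. Its numerator is a positive definite quadratic form in $a-\pi_0(x)$. Its Hessian $Q$ at the origin is therefore positive semidefinite, and its kernel is the line $a=bz$, where $b=\pi_0'(0)/m$. That is,

$$Q[(z,a)^2]=M[(a-bz)^2]$$

for a positive definite matrix $M$.

Consider the cone $\{(z,a):z\in J_\rho,\ |a-bz|\le\chi|z|\}$, with $a$ complex for discs and real for intervals. On its axis, $\xi=z/m+O(z^2)$ and $\beta_-=f_-'(0)z/m+O(z^2)$. Fix $\chi>0$ small. For small $\tau$ we then have $|\xi|,|\beta_-|\le\lambda|z|$ on the cone. In the real case these points lie in $X$, because at an endpoint they have the sign of $z$. Thus $G_W$ is defined on the cone.

Put $e=\delta+\epsilon+\rho$. On the cone $D^2G_W=Q+O(e)$, and $DG_W(0,0)=0$. Integrating along rays gives

$$\partial_aG_W=M(a-bz)+O(e|z|).$$

For small $\tau$, the map $a\mapsto a-M^{-1}\partial_aG_W(z,a)$ is therefore a contraction of the slice $|a-bz|\le\chi|z|$. So $G_W(z,\cdot)$ has a unique critical point in the slice, and it satisfies $a_W(z)=bz+O(e|z|)$. Set

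$$RW(z)=G_W(z,a_W(z))/\delta.$$

Uniqueness of the critical point gives the statements about restriction and reality.

(a) For $z\ne0$ the function $a_W$ is holomorphic by the implicit function theorem, and its singularity at $0$ is removable. Further,

$$\delta(RW)''=\partial_{zz}G_W-\partial_{za}G_W(\partial_{aa}G_W)^{-1}\partial_{az}G_W.$$

This expression vanishes for the Hessian $Q$, so it is $O(e)$. It is at most $1$ in modulus when $\tau$ is small.

(b) Let $z\in I_\tau\setminus\{0\}$. By Proposition 2.1(a), $g_+'>1$ on $I_\tau$, so $z=g_+(x)$ for some $x\in X$ with $|x|\le|z|$. Also $\pi_\delta(x)=bz+O((\delta+\tau)|z|)$, so this action is interior to the slice. For every real $a$ in the slice, the Bellman inequality at the state $\xi(z,a)$ says that $G_{V_\delta}(z,a)\ge\delta V_\delta(z)$. Equality holds at $a=\pi_\delta(x)$, which is therefore the critical point.

(c) Let $h=W_1-W_2$. For $t\in[0,1]$ the function $W_2+th$ is $\epsilon$-close. Differentiating the critical value gives

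$$\frac d{dt}R(W_2+th)(z)=\frac{h(\xi)}{\delta p_+}-\frac{p_-}{p_+}h(\beta_-).$$

At the critical point $|\xi|\le(1+Ke)|z|/m$, $|p_+|\ge p^*/(1+Ke)$ and $|\beta_-|\le\lambda|z|$. Integrate over $t$. □

### A2 The Proof

Fix $\eta>0$. It suffices to treat the least integer $r$ with $\delta p^*m^r\ge1+\eta$. As $\delta\to0$, we have $r\to\infty$ and $r\delta\to0$. Let $\nu=1$ at an endpoint and $\nu=0$ at an interior rest point. Say that $V_\delta$ *has an expansion* if $V_\delta(x)=P(x)+o(|x|^r)$, as $x\to0$ in $X$, for some real polynomial $P$.

We first state three lemmas and deduce the theorem. Each lemma holds for all sufficiently small $\delta>0$.

**Lemma A2.** *If $V_\delta$ has an expansion, then it agrees near $0$ with a holomorphic function.*

**Lemma A3.** *$V_\delta$ does not agree near $0$ with a holomorphic function.*

**Lemma A4.** *If $\pi_\delta$ is $C^{r-1+\nu}$ near $0$, then $V_\delta$ has an expansion.*

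*Proof of Theorem 1.* By Lemmas A2 and A3, $V_\delta$ has no expansion, so it is not $C^r$ near $0$. By Lemma A4, $\pi_\delta$ is not $C^{r-1+\nu}$ near $0$. □

*Proof of Lemma A2.* Take $\epsilon=(C+1)\delta$, with $C$ from Proposition 2.1, and $\rho\le\delta$. The factor in Lemma A1(c) is at most $1/(1+\eta)+o(1)$ as $\delta\to0$. Fix $\delta$ so small that $r\ge3$ and this factor is bounded by some $\vartheta<1$. From now on $\rho$ may depend on $\delta$.

Let $\mathcal B$ be the complete metric space of holomorphic functions $W$ on $D_\rho$ that are real on the real axis and satisfy $\|W-P\|_{D_\rho}\le1$. The polynomial $P$ agrees with $V_\delta$ to second order at $0$. By Cauchy's estimates, all members of $\mathcal B$ are therefore $\epsilon$-close on $D_{\lambda\rho}$ when $\rho$ is small.

Parts (b) and (c) of Lemma A1 give

$$\|RP-V_\delta\|_{I_\rho}\le\|P-V_\delta\|_{I_\rho}\to0\qquad(\rho\to0).$$

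So $RP-P$ is $o(|z|^r)$ along $X$. Being holomorphic, it is $O(|z|^{r+1})$, and hence $\|RP-P\|_{D_\rho}\le1-\vartheta$ for small $\rho$. Then $R$ is a contraction of $\mathcal B$. Its fixed point $W$ satisfies

$$\|W-V_\delta\|_{I_\rho}\le\vartheta\|W-V_\delta\|_{I_\rho}<\infty,$$

so $W=V_\delta$ on $I_\rho$. □

*Proof of Lemma A3.* We use the two constants theorem (Ransford (1995), Section 4.3) for a disc slit along a radius. For each $\mu\in(0,1)$ there is $\gamma\in(0,1)$, independent of $\rho$, with the following property. If $h$ is holomorphic with $|h|\le L$ on $D_\rho$, and $|h|\le L'\le L$ on $[0,\rho)$, then $|h|\le (L')^\gamma L^{1-\gamma}$ on $D_{\mu\rho}$. In particular, given $\mu$ and $j$, we can choose $N$ so large that, uniformly in $\rho$,

$$h=O(\delta^{-1})\text{ on }D_\rho\ \text{ and }\ h=O(\delta^{(N+1)/3})\text{ on }[0,\rho)\quad\Longrightarrow\quad h=O(\delta^{j+1})\text{ on }D_{\mu\rho}.\tag{A.1}$$

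Suppose that the lemma fails along a sequence $\delta\to0$, and consider only these $\delta$. Let $\rho_\delta>0$ be the largest $\rho\le\tau$ such that $V_\delta|_{I_\rho}$ has a holomorphic extension to $D_\rho$ with $|V_\delta''|\le1/\delta$.

*Step 1: $\rho_\delta$ is bounded away from zero.* Fix $\mu\in(\lambda,1)$, and choose $N$ as in (A.1) for $j=0$. Choose $\rho_*\in(0,\lambda\tau]$ so that $v_0,\dots,v_N$ have no poles in the closure of $D_{\rho_*}$.

Suppose that $\rho_\delta<\rho_*$. By (2.2), (A.1) applies to $V_\delta''-U_N''$ on $D_{\rho_\delta}$. It shows that $V_\delta''-v_0''=O(\delta)$ on $D_{\mu\rho_\delta}$, so $V_\delta$ is $\tau$-close there when $\delta$ is small. By Lemma A1, $RV_\delta$ then extends $V_\delta$ to the larger disc $D_{\mu\rho_\delta/\lambda}$, with second derivative bounded by $1/\delta$. This contradicts maximality. Hence $\rho_\delta\ge\rho_*$ for all small $\delta$ in the sequence.

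*Step 2: the poles.* By hypothesis there is a least $j$ such that $v_j$ has a pole $\zeta\in D_{\rho_*/2}$. Choose a new $N\ge j$ as in (A.1) for this $j$ and $\mu=1/2$. Let $\Pi\ne0$ be a polynomial such that $\Pi v_0'',\dots,\Pi v_N''$ are polynomials. Applying (A.1) on $D_{\rho_*}$ gives

$$\Pi\cdot(V_\delta''-U_N'')=O(\delta^{j+1})\quad\text{on }D_{\rho_*/2}.$$

Take a small circle around $\zeta$ in this disc that avoids the zeros of $\Pi$ and encloses no other pole of $v_j$. Uniformly on the circle,

$$\delta^{-j}(V_\delta''-U_{j-1}'')\to v_j''.$$

The functions on the left are holomorphic on $D_{\rho_*/2}$. Therefore $\oint(z-\zeta)^kv_j''(z)\,dz=0$ for all $k\ge0$, so $\zeta$ is not a pole. This is a contradiction. □

*Proof of Lemma A4.* Let $\partial$ denote differentiation in a direction of the action space along which the likelihood ratio of $+$ has a nonzero derivative at $a=0$. Define, at $(x,\pi_\delta(x))$,

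$$\phi_y=x^{1-\nu}\partial p_y,\qquad\psi_y=x^{-\nu}p_y\,\partial\beta_y.$$

At an endpoint $\beta_y$ is divisible by $x$, so in both cases these functions are continuous. Their values at $0$ do not depend on $\delta$, and $\psi_+(0)\ne0$. Put

$$\mathcal Lh(x)=\sum_y\big[\phi_y(x)h(g_y(x))+x\psi_y(x)h'(g_y(x))\big].$$

For every polynomial $P$, the first order condition gives

$$\mathcal L(P-V_\delta)=\delta^{-1}x^{1-\nu}\,\partial\Phi_P(x,\pi_\delta(x)).\tag{A.2}$$

By the assumption on $\pi_\delta$, the right side is a polynomial plus $o(|x|^r)$.

Choose $k\ge3$, independent of $\delta$, such that

$$\frac{2m}k\big(|\phi_+(0)|+|\phi_-(0)|\big)+\lambda^{k-1}|\psi_-(0)|<\tfrac12|\psi_+(0)|.\tag{A.3}$$

For small $\delta$ we have $r\ge k$, and $V_\delta$ is $C^k$ by Proposition 2.1. Near $0$ we also have $|x|\le|g_+(x)|\le2m|x|$ and $|g_-(x)|\le\lambda|g_+(x)|$. By (A.3), for every $j\ge k$ the function $\mathcal L(x^j)$ is a nonzero multiple of $x^j$ plus $o(|x|^j)$.

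Start with the Taylor polynomial of $V_\delta$ of degree $k-1$, for which (A.2) is $O(|x|^k)$. Adding suitable multiples of $x^k,\dots,x^r$ in turn gives a polynomial $P$ such that $h=P-V_\delta$ satisfies $\mathcal Lh=o(|x|^r)$. Moreover $h(0)=0$, and

$$H(\rho)=\sup_{z\in I_\rho\setminus\{0\}}|h'(z)|/|z|^{k-1}$$

is finite. On $I_\rho$ we then have $|h(z)|\le H(\rho)|z|^k/k$.

Given $z\in I_\rho\setminus\{0\}$, write $z=g_+(x)$ and solve the formula for $\mathcal Lh(x)$ for $h'(z)$. For small $\rho$, (A.3) yields

$$H(\rho)\le\tfrac12H(\rho)+o(\rho^{r-k}).$$

Hence $h'(z)=o(|z|^{r-1})$, and so $h(z)=o(|z|^r)$. □
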